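# The cost of the resizing step for clamped plates

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 74P05, 74K20, 35R30, 31A30.

*Keywords.* thickness design, resizing rule, identification, nodal lines.

**Abstract**

The duality-type method of Sprekels and Tiba for beams rests on a resizing step, which finds a thickness that reproduces a given deflection under a new load. We study this step for the clamped plate model $\Delta(u^3\Delta y)=f$ on smooth simply connected domains. Suppose that the data are nondegenerate and that the load does nonnegative work on the deflection. Then either the step can be carried out exactly with finite weight, or the least weight needed for uniform accuracy $\varepsilon$ lies between $\exp(c\varepsilon^{-1/2})$ and $\exp(C\varepsilon^{-1/2})$ as $\varepsilon\to0$. The first alternative holds only for a nowhere dense set of loads.

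## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected domain with $C^\infty$ boundary and inner normal $\nu$. We study the clamped plate model

$$\Delta(u^3\Delta y)=f\quad\text{in }\Omega,\tag{1.1}$$
$$y=\partial_\nu y=0\quad\text{on }\partial\Omega,\tag{1.2}$$

used in [1], [13]. The material constant is normalized to 1, and $f\in L^\infty(\Omega)$ is the load. A *thickness* is a positive function $u$ with $u,1/u\in L^\infty(\Omega)$. Its *weight* is $\int_\Omega u$, and its *deflection* is the weak solution $y_u\in H^2_0(\Omega)$ of (1.1), (1.2).

For the corresponding beam, Sprekels and Tiba [11] minimize the weight by alternating two operations. They first optimize the load at fixed thickness, which produces a deflection $z$. They then *resize*: they compute a thickness that has the same deflection $z$ under the original load. For loads of one sign this is done by an explicit formula [11, Algorithm 3.2], because the bending moment has two free constants and must vanish at just two inflection points. In Remark 2 after that algorithm, the step is interpreted as an identification problem, and it is suggested on this ground that the method extends much further.

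We determine what happens to the step for (1.1), (1.2). Throughout, the target satisfies

$$z\in C^2(\bar\Omega),\qquad z=\partial_\nu z=0\ \text{ on }\partial\Omega .$$

Since a numerical method could tolerate a small error, we define the cost of resizing as

$$W(\varepsilon)=\inf\Big\{\int_\Omega u\ :\ u\text{ is a thickness},\ \|y_u-z\|_\infty\le\varepsilon\Big\}.\tag{1.3}$$

The data are called *nondegenerate* if

(A) $\Delta z\neq0$ at every point of $\partial\Omega$;

(B) $|\Delta z|^{-1/2}\in L^1(\Omega)$, and $f\ne0$ a.e.

Given (A), the integrability in (B) holds if $z\in C^3(\bar\Omega)$ and $0$ is a regular value of $\Delta z$.

For nondegenerate data with $\int fz\ge0$, we prove that only two behaviours occur. Either exact resizing is possible and $W$ is bounded, or, for small $\varepsilon$,

$$\exp(c\,\varepsilon^{-1/2})\le W(\varepsilon)\le\exp(C\,\varepsilon^{-1/2})\tag{1.4}$$

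with $c,C>0$. The second behaviour is the generic one. It occurs, for instance, when an arbitrarily small patch load is added near the rim of a uniformly loaded uniform disc.

Let us comment on earlier work. The duality approach was developed for beams and plates in [12]. The splitting of the moment into a particular solution and a harmonic function is used in [1], [13]. Exact realizability of a given state by a scalar coefficient was studied for the conductivity equation by Briane, Milton and Treibergs [2]. Camar-Eddine and Seppecher [3] showed that three-dimensional elastic composites of unbounded contrast approximate very general responses, and Guevara Vasquez, Milton and Onofrei [6] treated planar spring networks. These synthesis theorems are qualitative. They also do not apply to (1.1), where an infinitely stiff region is not rigid and only forces $y$ to be harmonic.

Exponential costs are familiar from linear approximation problems with boundary controls, see Rüland and Salo [10]. Our lower bound uses the classical principle that frequent sign changes force a harmonic function to grow, see Nazarov, Polterovich and Sodin [7]. We know of no earlier bound of either kind in (1.4) for the coefficient problem (1.3).

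Section 2 contains the main theorem and the exact case. The two inequalities in (1.4) are proved in Sections 3 and 4, and Section 5 gives the genericity statement and the example. The results concern the identification problem for the model (1.1). We make no claim about the full Kirchhoff model, or about update rules that do not try to preserve the deflection.

## 2 The Resizing Problem

We write $G>0$ for the Green function of $-\Delta$, $P$ for the Poisson kernel, and $\Delta^{-1}\mu=-\int G(\cdot,\xi)\,d\mu(\xi)$. Put

$$g_0=\Delta^{-1}f\in C^1(\bar\Omega),\qquad K_0=\|g_0\|_\infty .$$

Every solution of $\Delta g=f$ has the form $g=g_0+h$ with $h$ harmonic.

**Definition 2.1** A function $g\in C(\Omega)$ is a *compatible moment* for $(z,f)$ if $\Delta g=f$ in the sense of distributions and $g\,\Delta z\ge0$ in $\Omega$.

If $\Delta z\neq0$ a.e., a compatible moment exists exactly when $\Delta(u^3\Delta z)=f$ has a measurable solution $u\ge0$ with $u^3\Delta z\in L^1_{\rm loc}(\Omega)$. The correspondence is $u^3=g/\Delta z$, which is the analogue of the resizing rule of [11].

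**Theorem 2.2** *Assume (A) and (B). Then exactly one of the following cases occurs.*

*(a) A compatible moment $g$ exists. Then $(g/\Delta z)^{1/3}\in L^1(\Omega)$, and $W$ is bounded.*

*(b) No compatible moment exists, and $\int fz\ge0$. Then (1.4) holds for all small $\varepsilon$, with positive constants depending on $\Omega,f,z$.*

*(c) $\int fz<0$. Then $W(\varepsilon)=+\infty$ for all small $\varepsilon$.*

**Proof.** Every thickness satisfies $\int fy_u=\int u^3|\Delta y_u|^2\ge0$, which gives (c). Part (a) is Proposition 2.3 below, and its conclusion excludes (c). Part (b) follows from Theorems 3.2 and 4.1. ∎

We shall use conformal invariance. If $\Phi$ maps another domain conformally onto $\Omega$, the system $u^3\Delta y=g$, $\Delta g=f$ is preserved by

$$(y,g,f,u)\mapsto\big(y\circ\Phi,\ g\circ\Phi,\ |\Phi'|^2f\circ\Phi,\ |\Phi'|^{-2/3}u\circ\Phi\big).\tag{2.1}$$

By the Kellogg–Warschawski theorem [8, Ch. 3], a Riemann map from the unit disc onto $\Omega$ is a $C^\infty$ diffeomorphism of the closures. It therefore preserves (A) and (B), and changes weights by a bounded factor.

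In the rest of this section and in Section 3, we may thus take $\Omega$ to be the unit disc. Under (A), after changing the signs of $z$ and $f$ if necessary, there are $c_0>0$ and $r_0\in(0,1)$ with

$$\Delta z\le-c_0\quad\text{for }r_0\le|x|\le1.\tag{2.2}$$

**Proposition 2.3** *Assume (A) and (B), and let $g$ be a compatible moment. Then $u_*=(g/\Delta z)^{1/3}$ is integrable, and $W$ is bounded.*

**Proof.** Write $g=g_0+h$. By (2.2), $g\le0$ near $\partial\Omega$, so the maximum principle gives

$$h\le K_0\quad\text{in }\Omega.\tag{2.3}$$

Thus $k=K_0-h$ is nonnegative and harmonic, and it is integrable by the mean value property. Consequently $g\in L^1(\Omega)$, and

$$\int u_*\le\Big(\int|g|\Big)^{1/3}\Big(\int|\Delta z|^{-1/2}\Big)^{2/3}<\infty .$$

Since $g\in H^2_{\rm loc}$, we have $\Delta g=0$ a.e. on $\{g=0\}$. By (B), the function $a=g/\Delta z$ is therefore positive a.e.

Let $V=\{w\in H^2_0:\int a|\Delta w|^2<\infty\}$. It contains $z$. We claim that

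$$\int a\,\Delta z\,\Delta w=\int fw\qquad(w\in V).\tag{2.4}$$

The function $g\Delta w=a\Delta z\Delta w$ is integrable, hence so is $k\Delta w$, and it suffices to show that $\int k\Delta w=0$. For $r<1$ put $k_r(x)=k(rx)$, so that $\int k_r\Delta w=0$.

Harnack's inequality gives $k_r\le3k$ on $\{|x|\le r\}$. On the annulus $\{r<|x|<1\}$ we have $k_r\le 2k(0)/(1-r)$, and the integral of $k_r$ is at most $2\pi(1-r)k(0)$. The $L^2$ norm of $k_r$ on the annulus thus stays bounded as $r\to1$, while that of $\Delta w$ tends to zero. Dominated convergence on $\{|x|\le r\}$ now proves (2.4).

Fix $\eta>0$ and consider the thicknesses given by $u^3=\min(a+\eta,M)$, $M\geq\eta$. Their weights are at most $\int u_*+\pi\eta^{1/3}$, and their deflections are bounded in $H^2_0$. Along a sequence $M\to\infty$ the deflections converge weakly, hence uniformly, to some $y^\eta$. By lower semicontinuity and monotone convergence, $y^\eta$ minimizes $\int(a+\eta)|\Delta w|^2-2\int fw$ on $V$.

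For $w=z-y^\eta$, the Euler equation and (2.4) give $\int(a+\eta)|\Delta w|^2=\eta\int\Delta z\,\Delta w$. The Cauchy–Schwarz inequality yields

$$\int|\Delta w|^2\le\int\frac{\eta}{a+\eta}\,|\Delta z|^2 .$$

The right side tends to zero with $\eta$. Hence $y^\eta\to z$ uniformly, and $W(\varepsilon)\le\int u_*$ for every $\varepsilon>0$. ∎

**Remarks:** 1) In case (b), the best accuracy attainable with a large weight budget $W$ is of exact order $(\log W)^{-2}$.

2) The clamping is essential. With the conditions $y=u^3\Delta y=0$ on $\partial\Omega$, the moment is $\Delta^{-1}f$. By Hopf's lemma, the moments of two nonzero loads of the same constant sign are comparable, so the rule of [11] remains valid.

## 3 The Lower Bound

For a thickness $u$, write $u^3\Delta y_u=g_0+h_u$. The next lemma shows that a version of (2.3) survives for approximate solutions, unless their weight is exponentially large.

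**Lemma 3.1** *Assume (2.2), and let $r_0<r_1<1$. There are $c_1,\varepsilon_1>0$ with the following property. If $0<\varepsilon<\varepsilon_1$, $\|y_u-z\|_\infty\le\varepsilon$ and $\int u\le\exp(c_1\varepsilon^{-1/2})$, then*

$$h_u\le2K_0+1\quad\text{on }\{|x|\le r_1\}.$$

**Proof.** Put $g=g_0+h_u$, $r_2=(1+r_1)/2$ and $m(r)=\max_{|x|\le r}h_u$. Since $\int u^{-3}g^2=\int fy_u\le C$, Hölder's inequality gives

$$\int|g|^{1/2}\le\Big(\int u^{-3}g^2\Big)^{1/4}\Big(\int u\Big)^{3/4}\le C\Big(\int u\Big)^{3/4}.$$

For a harmonic function $h$ on a disc, the value of $|h|^{1/2}$ at the centre is at most an absolute constant times its mean over the disc. This is the Hardy–Littlewood inequality, see [4, §9]. Hence

$$m(r_2)\le C\Big(1+\int u\Big)^{3/2}.\tag{3.1}$$

Let $s=15\sqrt{\varepsilon/c_0}$, with $\varepsilon$ so small that $s<\min(r_1-r_0,r_2-r_1)$. Suppose that $m(r_1)>2K_0+1$. We show that

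$$m(r+s)>2m(r)\qquad(r_1\le r\le r_2-s).\tag{3.2}$$

If (3.2) fails at $r$, choose $x_0$ with $|x_0|=r$ and $h_u(x_0)=m(r)$. The harmonic function $2m(r)-h_u$ is nonnegative on $B(x_0,s)$ and equals $m(r)$ at $x_0$. By Harnack's inequality it is at most $\frac32m(r)$ on $B(x_0,s/5)$.

On this smaller disc, $h_u\ge m(r)/2>K_0$. So $g>0$ there, and (2.2) gives $\Delta(y_u-z)\ge c_0$. The mean of $y_u-z$ over the boundary of that disc then exceeds its value at $x_0$ by at least $c_0(s/5)^2/4=9\varepsilon/4$. This contradicts $\|y_u-z\|_\infty\le\varepsilon$.

Iterating (3.2), we obtain $m(r_2)\ge2^{(r_2-r_1)/s-1}$. For small $c_1$ and $\varepsilon_1$, this is incompatible with (3.1). ∎

**Theorem 3.2** *Assume (A). If $(z,f)$ has no compatible moment, there is $c>0$ such that $W(\varepsilon)\ge\exp(c\varepsilon^{-1/2})$ for all small $\varepsilon$.*

**Proof.** Otherwise there are $\varepsilon_n\to0$ and thicknesses $u_n$ with

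$$\|y_{u_n}-z\|_\infty\le\varepsilon_n,\qquad\limsup_{n\to\infty}\sqrt{\varepsilon_n}\,\log\int u_n\le0 .$$

By Lemma 3.1, on each compact subset of $\Omega$ we have $h_{u_n}\le2K_0+1$ for large $n$. By Harnack's inequality, a subsequence converges locally uniformly either to $-\infty$ or to a harmonic function $h$.

In the first case, $y_{u_n}$ is eventually superharmonic on each relatively compact disc. Then $\Delta z\le0$ in $\Omega$, which contradicts (2.2) because $\int\Delta z=0$.

In the second case, put $g=g_0+h$. Near a point where $g>0$, the functions $y_{u_n}$ are eventually subharmonic, so $\Delta z\ge0$ there. In the same way, $\Delta z\le0$ where $g<0$. Thus $g$ is a compatible moment, contrary to the hypothesis. ∎

## 4 The Upper Bound

In this section $\Omega$ is again general, and neither (A) nor (B) is needed.

**Theorem 4.1** *Let $f\not\equiv0$ and $\int fz\ge0$. There is $C$ such that, for every large integer $N$, some thickness satisfies*

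$$e^{-CN}\le u\le e^{CN},\qquad\|y_u-z\|_\infty\le CN^{-2}.$$

*In particular, $W(\varepsilon)\le\exp(C'\varepsilon^{-1/2})$ for some $C'$ and all small $\varepsilon$.*

The idea is to create a moment whose nodal lines cut the plate into $N$ narrow strips. Curvature of either sign can be placed next to such a line by choosing the appropriate side. The moment is generated by $N$ very short elastic supports on the boundary. The condition on $\int fz$ is what allows all of them to have positive stiffness.

We first show that elastic supports can be imitated in a clamped plate at polynomial cost.

**Lemma 4.2** *Let $\Lambda$ be sufficiently large, depending on $\Omega$. Suppose that $\|Y\|_{C^3(\bar\Omega)}\le\Lambda$, $\|g\|_{C^1(\bar\Omega)}\le\Lambda$, and*

$$\Delta g=f,\quad\Delta Y=p_0\,g\ \text{ in }\Omega,\qquad Y=0,\quad g=\kappa\,\partial_\nu Y\ \text{ on }\partial\Omega,$$

*where $p_0$ and $\kappa$ are measurable with values in $[0,\Lambda]$. Then there is a thickness with $\Lambda^{-6}\le u\le\Lambda^2$ and $\|y_u-Y\|_\infty\le C/\Lambda$, where $C$ depends only on $\Omega$.*

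**Proof.** Let $d$ be the distance to $\partial\Omega$. Put $\eta=\Lambda^{-5}$, $\delta=\eta^2$ and $L=\{d<\delta\}$. For $x\in L$, let $x'$ be the nearest boundary point.

Extend $\nu$ to a fixed smooth vector field on $\bar\Omega$, and set $a=\nu\cdot\nabla Y$. Let $\psi=d-d^2/(2\delta)$ in $L$ and $\psi=\delta/2$ elsewhere. Then $v=Y-a\psi$ belongs to $H^2_0(\Omega)$, and

$$\Delta v=p_0g+\delta^{-1}a\,1_L+r,\qquad|r|\le C\Lambda(\delta+1_L).$$

Define $k(x)=\kappa(x')+\eta$ on $L$. Let $p_1=1/(\delta k)$ on $L$ and $p_1=0$ elsewhere, and set

$$p=p_0+p_1+\eta,\qquad u=p^{-1/3}.$$

The bounds on $u$ follow from $p_1\le\eta^{-3}$. Moreover $\int p_1\le C/\eta$, and the boundary condition on $g$ gives

$$|ka-g|\le C\Lambda\eta+C\Lambda^2\delta\le C\Lambda\eta\quad\text{on }L.$$

Since $\Delta v-pg=p_1(ka-g)+r-\eta g$, we get

$$\int p^{-1}|\Delta v-pg|^2\le3\int_L p_1(ka-g)^2+\frac3\eta\int r^2+3\eta\int g^2\le C\Lambda^2\eta .$$

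We now use the argument of Prager and Synge [9]. For $w=v-y_u$ we have $\int p^{-1}\Delta y_u\Delta w=\int fw=\int g\Delta w$. Therefore

$$\int p^{-1}|\Delta w|^2=\int p^{-1}(\Delta v-pg)\,\Delta w,$$

and the left side is at most $C\Lambda^2\eta$.

The explicit Green function of the disc and the Riemann map give $G(x,\xi)\le C\log(1+d(\xi)/|x-\xi|)$. Also $|L\cap B(x,s)|\le C\delta s$. Summing over dyadic annuli around $x$, we find $\int_LG(x,\cdot)^2\le C\delta^2$. Hence

$$\int p\,G(x,\cdot)^2\le C\Lambda+C\eta^{-3}\delta^2\le C\Lambda .$$

Finally, $w=\Delta^{-1}\Delta w$ and the Cauchy–Schwarz inequality give $|w(x)|^2\le C\Lambda^3\eta=C\Lambda^{-2}$. ∎

**Proof of Theorem 4.1.** All constants below depend only on $\Omega$, $f$ and an upper bound for $\|z\|_{C^2}$, and $N$ is large in terms of the same quantities. It suffices to treat the case

$$\int fz\ge C_0N^{-2},\tag{4.1}$$

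where $C_0$ is fixed in Step 4. Indeed, choose $z_1\in C_c^\infty(\Omega)$ with $\int fz_1=1$. Then $z+C_0N^{-2}z_1$ satisfies (4.1), and its $C^2$ norm is at most $\|z\|_{C^2}+1$ for large $N$.

Let $\Phi$ map the square $R=(0,1)^2$ conformally onto $\Omega$. By Schwarz reflection, a conformal map of $R$ onto the disc is holomorphic near $\bar R$. Its derivative has simple zeros at the corners and no other zeros in $\bar R$. Hence $\Phi$ is smooth on $\bar R$, and Koebe's theorem [8, Ch. 1] gives

$$c\,\operatorname{dist}(x,\partial R)^2\le\operatorname{dist}(\Phi(x),\partial\Omega)\le C\operatorname{dist}(x,\partial R).\tag{4.2}$$

In Steps 1–4 we work on $R$. We transform the data by (2.1) and keep their names. The value of $\int fz$ is unchanged, $f$ and $g_0$ are bounded, and

$$z\in C^2(\bar R),\qquad z|_{\partial R}=0,\qquad|\Delta z|\le C,\qquad|z(x)|\le Cx_1^2 .$$

For $1\le k\le N$, put

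$$S_k=(0,1)\times\Big(\frac{k-1}N,\frac kN\Big),\qquad\xi_k=\Big(0,\frac{k-1/2}N\Big),\qquad D_kw=\partial_1w(\xi_k).$$

The strips $S_k$ are separated by the lines $L_j=(0,1)\times\{j/N\}$, $1\le j\le N-1$.

*Step 1: deflections that bend only on the lines.* For $\phi\in C^2(\bar R)$ vanishing on $\partial R$, let $T\phi$ be harmonic in each $S_k$ and equal to $\phi$ on each $\partial S_k$. The maximum principle gives

$$|T\phi-\phi|\le\tfrac12\|\Delta\phi\|_\infty\Big(x_2-\frac{k-1}N\Big)\Big(\frac kN-x_2\Big)\quad\text{in }S_k.$$

This also bounds the jump $\sigma$ of $\partial_2T\phi$ across the lines. With $ds$ denoting length on the lines, we obtain

$$\|T\phi-\phi\|_\infty\le\frac{\|\Delta\phi\|_\infty}{8N^2},\qquad T\phi=\Delta^{-1}(\sigma\,ds),\qquad|\sigma|\le\frac{\|\Delta\phi\|_\infty}N.\tag{4.3}$$

Consider the harmonic function in $S_j$ that equals $\phi$ on $L_j$ and vanishes on the other three sides. Let $\ell_j(\phi)$ be its $x_1$-derivative at $\xi_j$, and put $\ell_0=\ell_N=0$. By symmetry,

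$$D_kT\phi=\ell_{k-1}(\phi)+\ell_k(\phi).$$

Comparison with the harmonic function $CN^{-2}\sinh(Nx_1)\cos(Nx_2-j+\frac12)$ shows that $|\ell_j(z)|\le C/N$.

Fix $\beta\in C_c^\infty(B(0,\frac14))$ with $\beta\ge0$ and $\beta(0)>0$. The bump $\beta(Nx-(\frac12,j))$ has $\ell_j\ge cN$. This follows by comparison with the end square of $S_j$, scaling, and Hopf's lemma. Suitable multiples $\beta_j$ of these bumps therefore have disjoint supports and satisfy

$$\ell_i(\beta_j)=\delta_{ij},\qquad|\beta_j|\le C/N,\qquad|\Delta\beta_j|\le CN.$$

For $t$ in the cube $Q=[-1/N,1/N]^{N-1}$, define

$$w_t=T\Big(z+\sum_j\big(t_j-\ell_j(z)\big)\beta_j\Big)=\Delta^{-1}(\sigma_t\,ds).$$

With $t_0=t_N=0$, we conclude from (4.3) that

$$\|w_t-z\|_\infty\le CN^{-2},\qquad|\sigma_t|\le1,\qquad D_kw_t=t_{k-1}+t_k.\tag{4.4}$$

*Step 2: the moment.* Let

$$H=\sum_{k=1}^N(-1)^kP(\cdot,\xi_k),$$

where $P$ is the Poisson kernel of $R$. In $S_k$, the function $(-1)^kH$ coincides with the Poisson kernel of $S_k$ with pole $\xi_k$. Indeed, these kernels, taken with alternating signs, join by odd reflection to a harmonic function in $R$ with the same boundary values and singular parts as $H$.

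Put $\tau=N^{-10}$. By comparison with the end square, $(-1)^kH\ge cN$ at the point $\xi_k+(\frac1{2N},0)$. A Harnack chain of $O(N+\log(1/\tau))$ discs gives

$$(-1)^kH(x)\ge e^{-CN}\qquad\text{if }x\in S_k,\ \operatorname{dist}(x,\partial S_k)\ge\tau/2 .$$

Choose $A=e^{CN}$ so large that

$$g=g_0+AH$$

satisfies $(-1)^kg\ge1$ at all these points.

Cut every line $L_j$ into intervals $I$ of length $\tau$, with midpoints $x_I$. At the two points $x_I\pm(0,\tau)$, the function $g$ has opposite signs and modulus at least 1. On the segment between them there are thus points $x_I^+$, $x_I^-$ with $g(x_I^\pm)=\pm\tau$.

At distance at least $\tau/4$ from $\partial R$ we have $|\nabla g|\le e^{CN}$. So there is a radius $\rho=e^{-CN}\le\tau/4$, with a larger $C$, such that

$$\tau/2\le\pm g\le2\tau\quad\text{on }\bar B(x_I^\pm,\rho).\tag{4.5}$$

*Step 3: moving the curvature to the correct side.* Let $\zeta_I^\pm$ be the standard mollifier of radius $\rho$ and mass 1 centred at $x_I^\pm$. Set

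$$\mu_t=\sum_I\Big[\Big(\tau+\int_I\sigma_t\,ds\Big)\zeta_I^+-\tau\,\zeta_I^-\Big],\qquad Y_t=\Delta^{-1}\mu_t .$$

The coefficient of $\zeta_I^+$ lies in $[0,2\tau]$, and there are fewer than $N/\tau$ intervals. By (4.5),

$$g\mu_t\ge0,\qquad\int g\mu_t\le6N\tau.\tag{4.6}$$

The measure $\mu_t-\sigma_t\,ds$ is a sum of pieces, one for each $I$. Each piece has total mass zero, variation at most $4\tau$, and support in $\bar R\cap B(x_I,2\tau)$. On the square, the method of images gives

$$G(x,\xi)\le C\log\frac2{|x-\xi|},\qquad|\nabla_\xi G(x,\xi)|\le\frac C{|x-\xi|},\qquad|\nabla_xP(x,\xi_k)|\le\frac C{|x-\xi_k|^2}.$$

Fix $x\in R$. A piece with $|x-x_I|\ge4\tau$ contributes at most $C\tau^2/|x-x_I|$ to $|Y_t-w_t|(x)$, and these contributions sum to at most $CN\tau\log(1/\tau)$. There are boundedly many other pieces, each contributing at most $C\tau\log(1/\rho)\le CN\tau$.

The lines have distance at least $1/(2N)$ from $\xi_k$, so each piece contributes at most $CN^2\tau^2$ to $|D_k(Y_t-w_t)|$. Altogether,

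$$\|Y_t-w_t\|_\infty\le CN^2\tau,\qquad|D_k(Y_t-w_t)|\le CN^3\tau.\tag{4.7}$$

*Step 4: the signs of the boundary slopes.* Put

$$e_k(t)=(-1)^kD_k(Y_t-w_t),\qquad q(t)=\frac1N\sum_{k=1}^Ne_k(t).$$

These are affine functions of $t$. Consider the system

$$(-1)^jt_j=\sum_{k\le j}\big(q(t)-e_k(t)\big),\qquad1\le j\le N-1.\tag{4.8}$$

By (4.7), the right sides are bounded on $Q$ by $CN^4\tau\le1/N$. Brouwer's theorem provides a solution $t\in Q$. Equation (4.8) holds trivially for $j=0$ and $j=N$ as well.

Fix this $t$ and drop it from the notation. Subtracting consecutive equations and using (4.4), we find

$$(-1)^kD_kY=q\qquad(1\le k\le N).$$

The sign of this common value is determined by the work of the load. Since $\int g_0\mu=\int fY$ and $\int P(\cdot,\xi_k)\mu=-D_kY$, we have

$$ANq=\int fY-\int g\mu\ge\int fz-C_1N^{-2},$$

by (4.4), (4.6) and (4.7). The constant $C_1$ does not depend on $C_0$. Taking $C_0=C_1+1$ in (4.1), we obtain

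$$(-1)^kD_kY\ge A^{-1}N^{-3}\quad(1\le k\le N),\qquad\|Y-z\|_\infty\le CN^{-2}.\tag{4.9}$$

*Step 5: return to $\Omega$.* Transport $Y$ and $g$ to $\Omega$ by composition with $\Phi^{-1}$. Let $E$ be the image of the union of the discs in (4.5). By (4.2), $E$ has distance at least $c\tau^2$ from $\partial\Omega$.

The function $\Delta Y$ is smooth, is supported in $E$, and satisfies $g\Delta Y\ge0$. Cauchy's estimates for $\Phi^{-1}$ give $\|\Delta Y\|_{C^2}\le e^{CN}$. Schauder's estimates then give $\|Y\|_{C^3(\bar\Omega)}\le e^{CN}$. With $\xi_k'=\Phi(\xi_k)$, and with $P$ now the Poisson kernel of $\Omega$,

$$g=g_0+A\sum_k(-1)^k|\Phi'(\xi_k)|\,P(\cdot,\xi_k'),\qquad(-1)^k\partial_\nu Y(\xi_k')\ge e^{-CN}.$$

Replace each $P(\cdot,\xi_k')$ by the Poisson integral of a standard mollifier supported on a boundary arc $J_k$ of length $\omega$ about $\xi_k'$. Call the result $g^*$. We have $|\partial_\xi P(x,\xi)|\le C\tau^{-4}$ for $x\in E$. Hence we can choose $\omega=e^{-CN}$, with $C$ large, so that

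- the arcs $J_k$ are disjoint;
- $|g^*-g|\le\tau/4$ on $E$;
- $(-1)^k\partial_\nu Y\ge\frac12(-1)^k\partial_\nu Y(\xi_k')$ on $J_k$.

Then $\Delta g^*=f$ and $\|g^*\|_{C^1(\bar\Omega)}\le e^{CN}$. On $E$, the function $g^*$ has the sign of $g$ and modulus at least $\tau/4$. On $\partial\Omega$, it satisfies $(-1)^kg^*\ge0$ on $J_k$ and vanishes off the arcs.

Define $p_0=\Delta Y/g^*$ on $E$ and $\kappa=g^*/\partial_\nu Y$ on the arcs, and extend both by zero. Both take values in $[0,e^{CN}]$. Lemma 4.2 applies to $Y$ and $g^*$ with $\Lambda=e^{CN}$, and together with (4.9) it proves the theorem. ∎

**Remark:** By [11, Theorem 3.1], a clamped beam under a load $f\le0$ never rises, whatever its thickness. For uniform plates, sign changes are known to occur on suitable domains, even under uniform load [5]. Theorem 4.1 shows that for (1.1), (1.2) the only restriction that survives uniform limits is $\int fy\ge0$. For example, let $f=-1$ and let $K\subset\Omega$ be compact. Choose $z\in C_c^\infty(\Omega)$ with $z=1$ on $K$ and $\int z<0$. The resulting plate rises at every point of $K$.

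## 5 Genericity and an Example

It remains to see which case of Theorem 2.2 is typical.

**Proposition 5.1** *Suppose that $\Delta z<0$ on $\partial\Omega$ and that $\{\Delta z=0\}$ has empty interior. Let $\mathcal F$ be the set of $f\in L^\infty(\Omega)$ for which $(z,f)$ has a compatible moment.*

*(a) Let $\varphi\in L^\infty(\Omega)$ be supported in a closed disc $B\subset\{x\in\Omega:\Delta z(x)<0\}$, with $\int\varphi\ne0$. Then $f$ and $f+\varphi$ cannot both belong to $\mathcal F$.*

*(b) The set $\mathcal F$ is closed and nowhere dense in $L^\infty(\Omega)$. The same holds for $\mathcal F\cap C^m(\bar\Omega)$ in $C^m(\bar\Omega)$, for every $m$.*

**Proof.** (a) Let $D$ be the interior of $\{\Delta z\ge0\}$. It is nonempty because $\int\Delta z=0$, and $\bar D\subset\Omega\setminus B$. Every point of $\partial D$ is a limit both of points where $\Delta z>0$ and of points where $\Delta z<0$. Thus every compatible moment vanishes on $\partial D$.

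Suppose that both loads have compatible moments, and let $\gamma$ be their difference, so that $\Delta\gamma=\varphi$. Then $\gamma$ is harmonic in the connected set $\Omega\setminus B$ and vanishes on $\partial D$. It vanishes in $D$ by the maximum principle, and in all of $\Omega\setminus B$ by analyticity. Hence $\int\varphi=0$, a contradiction.

(b) Let $f_n\in\mathcal F$ converge to $f$ in $L^\infty$, with compatible moments $\Delta^{-1}f_n+h_n$. As in (2.3), the $h_n$ are uniformly bounded above. They are bounded below at any fixed point where $\Delta z>0$. By Harnack's inequality a subsequence converges locally uniformly, and the limit yields a compatible moment for $f$. So $\mathcal F$ is closed. Part (a), applied to small multiples of a smooth $\varphi$, shows that it has no interior points in any of the stated spaces. ∎

**Corollary 5.2** *Let $\Omega$ be the unit disc, and let $z=-(1-|x|^2)^2$, which is the deflection of the plate $u\equiv1$ under the load $-64$. Let $\varphi\le0$, $\varphi\not\equiv0$, be bounded and supported in a closed disc contained in $\{1/\sqrt2<|x|<1\}$. Then for the load $f=-64+\varphi$ no exact resizing exists, and there are $c,C>0$ such that*

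$$\exp(c\,\varepsilon^{-1/2})\le W(\varepsilon)\le\exp(C\,\varepsilon^{-1/2})$$

*for all small $\varepsilon$.*

**Proof.** Here $\Delta z=8-16|x|^2$, so (A) and (B) hold, and $\int fz>0$. The function $\Delta z$ is a compatible moment for the load $-64$. By Proposition 5.1(a) there is none for $f$, and Theorem 2.2(b) applies. ∎

In this example both loads are strictly negative, and they can be taken arbitrarily close in any $C^m$ norm. For a clamped beam, any two such loads can be exchanged exactly by the rule of [11].
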